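# EXACT CONICAL PARTITIONS FOR REVERSE CONVEX PROGRAMS AND THE SIMPLEXITY OF THE CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of cones needed to solve a linear program with one additional reverse convex constraint when no cone is ever refined. For every polytope defined by $m$ inequalities in $\mathbb R^n$, $C^nm^{\lfloor n/2\rfloor}$ possibly overlapping cones suffice, where $C$ is an absolute constant. If the nonzero vertex slacks of each inequality are within a ratio $\kappa$, the cones can be made to meet face to face at the cost of a factor $(\ln \kappa m)^{O(n)}$. For face-to-face cones with $m\ge 2n$ and $\kappa\ge m^2$, this is optimal up to a factor of the same form. The construction triangulates the $n$-cube with at most $\pi^n\sqrt{n!}$ simplices, and we show that $(\pi/e-o(1))^nn^{n/2}$ are necessary. The simplexity of the cube is therefore $n^{n/2}e^{\Theta(n)}$.

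## 1. Introduction

When $g$ is concave, the inequality $g(x)\le0$ removes an open convex set from the feasible region and is said to be reverse convex. One such inequality turns a linear program into a global optimization problem. A standard approach is to cover the polytope by simplicial cones with a common apex and to treat each cone separately.

Cones were introduced for concave minimization by Tuy [25]. Zwart [26] showed that the original method can cycle, and Thoai and Tuy [23] obtained convergence by forcing nested cones to shrink to rays. Muu [18] gave a convergent branch and bound method for one reverse convex constraint, a problem for which Hillestad and Jacobsen [11] had shown that an optimum lies on an edge. Ben Saad and Jacobsen [1] then proposed to avoid shrinking cones altogether by fitting a conical coverage to the facets of the polytope. Later work established convergence for subdivision rules which do not force shrinking [13,14,15].

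The proposal of [1] raises a quantitative question. If the cones are fitted to the facets and never refined, how many must there be? We show that, in the worst case over $g$ and up to a factor $n+1$, this is the question of how many inscribed simplices are needed to cover the polytope. For $m$ inequalities in $\mathbb R^n$, counting chains of faces and applying the upper bound theorem [17] gives a triangulation of size $m^{\lfloor n/2\rfloor}(Cn)^{n/2}$. The issue is whether the superexponential factor $n^{n/2}$ is needed.

For a box, which is one of the test regions of [1], the least size of a triangulation is known as the simplexity of the cube. Its study began with Mara [16] and with simplicial fixed point methods [24]. Hughes and Anderson [12] determined it, for triangulations without additional vertices, through dimension seven. Haiman [10] improved the standard count $n!$ by an exponential factor, and Orden and Santos [19] reached $O(0.816^nn!)$. Smith [22] obtained a lower bound of $(\sqrt6/e-o(1))^nn^{n/2}$ from hyperbolic volume. Glazyrin [7] proved the bound $(n+1)^{(n-1)/2}$ for dissections without additional vertices. These are the best asymptotic bounds known to us. They leave the growth rate anywhere between $n^{n/2}$ and $n^n$.

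We prove the following. Throughout, $C$ denotes an absolute constant which may change from line to line.

1. The $n$-cube has a triangulation with at most $\pi^n\sqrt{n!/(n+1)}=(\pi/\sqrt e+o(1))^nn^{n/2}$ simplices. Every cover by inscribed simplices has at least $(\pi/e-o(1))^nn^{n/2}$ members (theorems 1 and 4). The two constants are about $1.906$ and $1.156$.
2. A polytope with $m$ inequalities and slack ratio $\kappa$ (definition 3) has a triangulation of size at most $m^{\lfloor n/2\rfloor}\big(C\ln^2(\kappa m)\ln(2m/n)\big)^{n/2}$. For every $m\ge2n$, some such polytope with $\kappa\le m^2$ needs $\big(m/(C\ln(2m/n))\big)^{\lfloor n/2\rfloor}$ simplices in any triangulation (theorems 2 and 5).
3. Without any condition on the slacks, a polytope with $m$ inequalities is covered by $C^nm^{\lfloor n/2\rfloor}$ inscribed simplices (theorem 3).

The upper bounds come from lifting the vertices to random heights with an extreme value distribution. Counting facets of a random hull by integrating over hyperplanes goes back to Rényi and Sulanke [21], and exponential height intensities are used for tessellations of $\mathbb R^n$ in [9]. The square root that we gain has analogues in the count of real zeros of random polynomials [6] and in the comparison of simplicial with spherical volume [2]. Face-preserving maps are used as in [3,4]. The lower bounds develop the weighted volume method of [7,22] and the bounded cocycle method of Gromov [8].

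These results concern the size of conical decompositions. We do not claim a method faster than searching all edges of the polytope. No theorem of [1] is used.

## 2. Definitions

Let $n\ge2$ and let
$$F_A=\{x\in\mathbb R^n\mid Ax\ge b\},$$
where $A$ has $m$ nonzero rows $a_i^T$. Write $s_i(x)=a_i^Tx-b_i$, and let $V$ be the vertex set of $F_A$. The problem is
$$\min\{c^Tx\mid x\in F_A,\ g(x)\le0\}.\tag{R}$$
We assume that $F_A$ is bounded with non-empty interior, that $g$ is concave on $\mathbb R^n$, and that line searches for a zero of $g$ are exact.

**DEFINITION 1**

A *cover* of an $n$-dimensional polytope $P$ is a finite family of $n$-simplices whose union is $P$. It is a *triangulation* if any two members meet in a common, possibly empty, face. The least sizes are denoted by $\operatorname{cov}(P)\le\operatorname{tri}(P)$.

The simplices may have arbitrary points of $P$ as vertices. Our lower bounds allow this freedom, while theorems 1–3 use only vertices of $P$. If finitely many possibly degenerate simplices have union $P$, then the nondegenerate ones already form a cover, since their union is closed and dense in $P$.

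**DEFINITION 2**

Let $x^0\in V$. An *exact conical coverage* is a finite family of simplicial cones
$$K=x^0+\operatorname{cone}\{z^1-x^0,\dots,z^n-x^0\}$$
whose union contains $F_A$, each satisfying $K\cap F_A=\operatorname{conv}\{x^0,z^1,\dots,z^n\}$. It is an *exact conical partition* if these simplices form a triangulation.

**DEFINITION 3**

The *slack ratio* $\kappa$ is the largest value of $s_i(v)/s_i(w)$ over all rows $i$ and all $v,w\in V$ with $s_i(w)>0$.

**DEFINITION 4**

For $\theta\in\mathbb R^n$, let $p_\theta$ be the probability distribution on the vertices of $P$ with $p_\theta(v)$ proportional to $e^{\theta^Tv}$. Let $H(\theta)$ be its covariance matrix, and set
$$J(P)=\int_{\mathbb R^n}\sqrt{\det H(\theta)}\,d\theta .$$

In statistical terms, $J(P)$ is the total mass of the Jeffreys prior of this exponential family. It is invariant under invertible affine maps, and $J(P\times P')=J(P)J(P')$.

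The mean of $p_\theta$ is the gradient of the strictly convex function $\ln\sum_ve^{\theta^Tv}$. It is therefore an injective function of $\theta$, with Jacobian matrix $H(\theta)$. For the standard $j$-simplex $\Delta_j$, the mean ranges over the interior, and $\det H=\lambda_0\cdots\lambda_j$ in barycentric coordinates. Hence
$$J(\Delta_j)=\int_{\Delta_j}\frac{d\lambda}{\sqrt{\lambda_0\cdots\lambda_j}}=\frac{\pi^{(j+1)/2}}{\Gamma((j+1)/2)}.\tag{1}$$
In particular $J([0,1])=\pi$, and Stirling's formula gives $C^{-j}\le\sqrt{j!}\,J(\Delta_j)\le C^j$.

## 3. Statement of the algorithm

**Step I.** Find a vertex $x^0$ minimizing $c^Tx$ over $F_A$. If $g(x^0)\le0$, return it.

**Step II.** Draw independent exponential random variables $E_v$, $v\in V$, of mean one, and set $h_v=\ln E_v$. Let $\mathcal T$ consist of the simplices $\operatorname{conv}S$ for which

- $S\subseteq V$ has $n+1$ affinely independent points, and
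- the affine function equal to $h$ on $S$ is smaller than $h$ on $V\setminus S$.

**Step III.** Take each $(n-1)$-dimensional face $\operatorname{conv}\{z^1,\dots,z^n\}$ of a member of $\mathcal T$ which lies in a facet of $F_A$ not containing $x^0$. Form the cone with apex $x^0$ through this face.

**Step IV.** On each edge of each simplex $\operatorname{conv}\{x^0,z^1,\dots,z^n\}$, find a cheapest point with $g\le0$. Return the best point found. If there is none, declare (R) infeasible.

With probability one the heights satisfy none of the finitely many minimal affine dependencies of $V$. Then $\mathcal T$ is a triangulation, namely the regular triangulation induced by $h$ [5]. For example, on the unit square Step II selects each diagonal with probability $1/2$. Step III then produces two cones, through the two sides which miss $x^0$.

**PROPOSITION 1**

Let $\mathcal T$ be any cover of $F_A$. Step III produces an exact conical coverage with at most $(n+1)|\mathcal T|$ cones, which is a partition if $\mathcal T$ is a triangulation. Step IV solves (R) with at most one line search per edge.

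*Proof*

A member of $\mathcal T$ meets a facet of $F_A$ in one of its own faces, and the $(n-1)$-dimensional faces so obtained cover that facet. A ray from $x^0$ through another point of $F_A$ leaves $F_A$ through a facet which misses $x^0$. Hence the cones cover $F_A$. The inequality of that facet cuts each associated cone in the stated simplex. A ray meets such facets only at its exit point, so faces which form a simplicial complex give simplices which form one.

Suppose $x$ is feasible and lies in one of these simplices, $\Delta$. The vertices of $\Delta\cap\{y\mid c^Ty=c^Tx\}$ lie on edges of $\Delta$. By concavity, $g\le g(x)\le 0$ at one of them. It therefore suffices to search the edges.

Consider an edge $[u,w]$ with $c^Tu\le c^Tw$. If $g(u)\le0$, take $u$. If $g(u)>0\ge g(w)$, take the first zero of $g$ from $u$. In the remaining case $g>0$ on the whole edge. □

## 4. The number of cones

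We first bound the expected size of $\mathcal T$ in terms of $J$. We then estimate $J$, for the cube and for a general polytope. Finally, we use the cube to remove the dependence on $\kappa$ when overlaps are allowed.

For an $(n+1)$-point set $S$, let $D(S)$ be the absolute determinant of the matrix with rows $(1,v^T)$, $v\in S$. Put $p_\theta(S)=\prod_{v\in S}p_\theta(v)$.

**LEMMA 1**

For every affinely independent $(n+1)$-point set $S\subseteq V$,
$$\Pr(\operatorname{conv}S\in\mathcal T)=n!\,D(S)\int_{\mathbb R^n}p_\theta(S)\,d\theta.\tag{2}$$
Consequently,
$$\mathbb E|\mathcal T|\le\sqrt{\frac{n!}{n+1}}\;J(F_A).\tag{3}$$

*Proof*

Each height satisfies $\Pr(h_v>u)=\exp(-e^u)$ and has density $e^u\exp(-e^u)$. Parametrize the heights on $S$ by $h_v=t+\theta^Tv$. This change of variables has Jacobian $D(S)$. The simplex belongs to $\mathcal T$ exactly when $h_v>t+\theta^Tv$ for all $v\notin S$. With $Z(\theta)=\sum_{v\in V}e^{\theta^Tv}$, the probability of this event is
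$$D(S)\int_{\mathbb R^n}\int_{\mathbb R}e^{(n+1)t}\Big(\prod_{v\in S}e^{\theta^Tv}\Big)\exp\big(-e^tZ(\theta)\big)\,dt\,d\theta .$$
Since $\int e^{(n+1)t}\exp(-e^tZ)\,dt=n!/Z^{n+1}$, we obtain (2).

Now fix $\theta$ and sum over all $(n+1)$-point subsets of $V$. Expanding $(\sum_vp_\theta(v))^{n+1}=1$ gives
$$\sum_Sp_\theta(S)\le\frac1{(n+1)!}.$$
The Cauchy–Binet formula and a Schur complement give
$$\sum_SD(S)^2p_\theta(S)=\det\sum_{v\in V}p_\theta(v)\begin{pmatrix}1&v^T\\ v&vv^T\end{pmatrix}=\det H(\theta).$$
By the Cauchy–Schwarz inequality,
$$\sum_SD(S)p_\theta(S)\le\sqrt{\det H(\theta)/(n+1)!}\,.$$
Summing (2) over $S$ now yields (3). □

**THEOREM 1**

The cube $[0,1]^n$ has a regular triangulation, without additional vertices, with at most $\pi^n\sqrt{n!/(n+1)}$ simplices.

*Proof*

By (1) and multiplicativity, $J([0,1]^n)=\pi^n$. Some outcome of Step II is a triangulation no larger than the expectation in (3). □

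For general polytopes we need a standard perturbation. A *basis* is a set $B$ of $n$ linearly independent rows. It is *feasible* if the point at which those rows are tight satisfies all the inequalities. Set
$$U=2\binom m{\lfloor n/2\rfloor}.$$
By the upper bound theorem [17], an $n$-polytope with at most $m$ facets has at most $U$ vertices. Since $n!\le2^n(n+1)(\lfloor n/2\rfloor!)^2$, we have
$$U\sqrt{\frac{n!}{n+1}}\le2^{n/2+1}m^{\lfloor n/2\rfloor}.\tag{4}$$

**LEMMA 2**

There are polytopes $P_r=\{x\mid Ax\ge b^r\}\supseteq F_A$, with $b^r\to b$, which have exactly $n$ tight rows at each vertex and share one family $\mathcal B$ of feasible bases. Moreover, $|\mathcal B|\le U$, every $B\in\mathcal B$ is feasible for $F_A$, and the cones $\operatorname{cone}\{-a_i\mid i\in B\}$, $B\in\mathcal B$, cover $\mathbb R^n$.

*Proof*

Choose generic vectors $b^r<b$ tending to $b$. Pass to a subsequence on which the family of feasible bases is constant. Feasibility of a basis is preserved in the limit. The members of $\mathcal B$ correspond to the vertices of the bounded polyhedron $P_r$, and the stated cones are its normal cones. □

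**THEOREM 2**

$F_A$ has a regular triangulation, without additional vertices, of size at most
$$m^{\lfloor n/2\rfloor}\Big(C\ln^2(\kappa m)\,\ln\frac{2m}n\Big)^{n/2}.$$
A bound of the same form holds for the expected number of cones in the exact conical partition of section 3.

*Proof*

Scale the rows so that all positive vertex slacks lie in $[1,\kappa]$. Put
$$L=\ln(\kappa|V|)\ge1,\qquad\Lambda=2+\ln(\kappa L),\qquad M=16+\frac8n\ln|V|.$$
We show that each cone of lemma 2 contributes at most $\Lambda^nM^{n/2}$ to $J(F_A)$.

Fix $B\in\mathcal B$ and number its rows $1,\dots,n$. Write $\theta=-\sum_{i=1}^nt_ia_i$ with $t\ge0$. Then
$$p_\theta(v)=\frac1{Z}\exp\Big(-\sum_it_is_i(v)\Big).$$
Here $Z\ge1$, because the vertex defined by $B$ has $s_1=\dots=s_n=0$. Let $\mu(t)$ and $R(t)$ be the mean and covariance of $(s_1(v),\dots,s_n(v))$. If $A_B$ is the basis matrix, then $R=A_BHA_B^T$ and $d\theta=|\det A_B|\,dt$. The contribution of the cone is therefore
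$$J_B=\int_{t\ge0}\sqrt{\det R(t)}\,dt .$$

We have three estimates:
$$0<\mu_i\le\kappa,\qquad\mu_i\le e^{L-t_i},\qquad\sum_it_i\mu_i\le\ln|V|.\tag{5}$$
The first is immediate. The second holds because a vertex with $s_i>0$ has probability at most $e^{-t_i}$. The third holds because the entropy of $p_\theta$ equals $\sum_it_i\mu_i+\ln Z$ and is at most $\ln|V|$.

Define
$$\varphi(u)=u+\sqrt{u/L},\qquad\omega(u)=\frac1\kappa+u+\frac{u^2}L .$$
Then
$$\int_0^\kappa\frac{du}{\varphi(u)}=2\ln\big(1+\sqrt{\kappa L}\big)\le\Lambda,\qquad\int_0^\infty\frac{du}{\omega(u)}\le\Lambda.\tag{6}$$
For the second bound, split the range at $1/\kappa$ and $L$.

We claim that
$$\omega(t_i)\varphi(\mu_i)\le8t_i\mu_i+16 .$$
If $t_i\le4L$, then $\omega(t_i)\le1/\kappa+5t_i$ and $\varphi(\mu_i)\le(3\mu_i+1/L)/2$. The product is at most $7.5\,t_i\mu_i+12$. If $t_i>4L$, then (5) gives $\mu_i\le e^{-3t_i/4}$, so that $\varphi(\mu_i)\le2e^{-3t_i/8}$. Also $\omega(t_i)\le2t_i^2$. The product is then at most $4t_i^2e^{-3t_i/8}\le 4(16/3)^2e^{-2}<16$. This proves the claim.

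The claim, (5) and the arithmetic–geometric mean inequality give
$$\prod_i\omega(t_i)\varphi(\mu_i)\le M^n.$$
Hence, by the Cauchy–Schwarz inequality,
$$J_B\le M^{n/2}\left(\int_{t\ge0}\frac{\det R(t)\,dt}{\prod_i\varphi(\mu_i(t))}\right)^{1/2}\left(\int_{t\ge0}\frac{dt}{\prod_i\omega(t_i)}\right)^{1/2}.$$
The map $t\mapsto\mu(t)$ is injective, has Jacobian matrix $-R(t)$, and takes values in $(0,\kappa]^n$. Changing variables in the first integral and using (6), we see that both integrals are at most $\Lambda^n$.

Thus $J(F_A)\le U\Lambda^nM^{n/2}$. Since $|V|\le\binom mn\le\min\{2^m,(em/n)^n\}$, we have $\Lambda\le C\ln(\kappa m)$ and $M\le C\ln(2m/n)$. The theorem follows from (3), (4) and proposition 1. □

**THEOREM 3**

Whatever the value of $\kappa$, $F_A$ has a cover by at most
$$2(\sqrt2\,\pi)^n\,m^{\lfloor n/2\rfloor}$$
simplices with vertices in $V$. Hence it has an exact conical coverage, at any vertex, with at most $C^nm^{\lfloor n/2\rfloor}$ cones.

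*Proof*

First let $P$ be one of the simple polytopes $P_r$ of lemma 2. Its non-empty faces are indexed by the subsets $I$ of members of $\mathcal B$, where $P_I$ is the face on which the rows in $I$ are tight. Let
$$X=\bigcup_{B\in\mathcal B}\{y\in[0,1]^m\mid y_i=0\text{ for }i\notin B\}.$$
This is a union of at most $U$ faces of $[0,1]^m$, each an $n$-cube. Its vertices are the indicator vectors $\mathbf 1_I$. We define two maps from $X$ to $P$.

Triangulate $X$ in the standard way, with one simplex for each chain of sets $I$. Send $\mathbf 1_I$ to the barycenter of $P_I$ and extend affinely. This is an isomorphism onto the barycentric subdivision of $P$, and so defines a homeomorphism $\beta:X\to P$. Row $i$ is tight at $\beta(y)$ if and only if $y_i=1$.

Next give the vertices of $X$ independent heights as in Step II, and triangulate each cube by these heights. On a common face, two cubes induce the same triangulation, namely the one defined by the heights on that face. By lemma 1, some outcome has at most $U\pi^n\sqrt{n!/(n+1)}$ simplices of dimension $n$ in total. Fix such an outcome. Send $\mathbf 1_I$ to any vertex of $P_I$, and extend affinely on the new simplices to obtain a continuous map $\alpha:X\to P$.

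If $y_i=1$, then every vertex of the smallest new simplex containing $y$ has $i$th coordinate one. Row $i$ is therefore tight at $\alpha(y)$. Thus $\alpha\circ\beta^{-1}$ maps each facet of $P$ into itself. The straight line homotopy to the identity keeps the boundary in the boundary, so this map has degree one and is onto. The images under $\alpha$ of the new simplices therefore have union $P$, and they are spanned by vertices of $P$.

Each image is specified by $n+1$ bases from $\mathcal B$. Along a subsequence of the $P_r$, the list of these tuples is constant. Letting $r\to\infty$ gives possibly degenerate simplices with vertices in $V$ and union $F_A$. Discard the degenerate ones, and apply (4) and proposition 1. □

## 5. Construction of hard problems

A conical method may adapt its cones to $g$ and extend their edges beyond $F_A$ to the level surface. The usual test discards a cone $K$ once points $z^1,\dots,z^n$ have been found with
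$$g(z^i)\ge0\quad(i=1,\dots,n),\qquad K\cap F_A\subseteq\operatorname{conv}\{x^0,z^1,\dots,z^n\}.\tag{7}$$
In the worst case this freedom is of no help.

**PROPOSITION 2**

For every $F_A$ there is a concave function $g$, positive on $F_A$ and with $\{g\ge0\}$ bounded, such that every family of cones which covers $F_A$ and satisfies (7) has at least $\operatorname{cov}(F_A)$ members.

*Proof*

Consider $g_\epsilon(x)=\epsilon-\operatorname{dist}(x,F_A)$. Suppose the assertion fails for a sequence $\epsilon\to0$. Then $F_A$ lies in a union of fewer than $\operatorname{cov}(F_A)$ simplices, all within distance $\epsilon$ of $F_A$. Pass to a subsequence on which their number is constant and their vertices converge. The limiting simplices have union $F_A$, a contradiction. □

By propositions 1 and 2, the number of cones needed in the worst case over $g$ lies between $\operatorname{cov}(F_A)$ and $(n+1)\operatorname{cov}(F_A)$. We now bound this quantity from below for a box.

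**THEOREM 4**

$$\operatorname{cov}([0,1]^n)\ge(\pi/e)^n\,n^{n/2}\exp(-Cn^{9/10}).$$

*Proof*

Let $\delta=n^{-1/5}$ and
$$\Phi(x)=-\frac12\sum_{i=1}^n\ln\big((x_i+\delta)(1-x_i+\delta)\big).$$
On the cube, $\Phi$ is convex and its Hessian is at most $\delta^{-2}$ times the identity. Also
$$\int_{[0,1]^n}e^\Phi\,dx=\Big(2\arcsin\frac1{1+2\delta}\Big)^n\ge\pi^n\exp(-Cn\sqrt\delta\,).\tag{8}$$
We bound the integral of $e^\Phi$ over an arbitrary $n$-simplex $\Delta=\operatorname{conv}\{z^0,\dots,z^n\}$ in the cube.

Write $x(\lambda)=\sum_j\lambda_jz^j$ and $D=D(\{z^0,\dots,z^n\})$, so that $dx=D\,d\lambda_1\cdots d\lambda_n$. Consider the random vector which equals $z^j$ with probability $\lambda_j$. Its covariance has determinant $D^2\prod_j\lambda_j$, and its $i$th coordinate has variance at most $x_i(1-x_i)$. Hadamard's inequality gives
$$D\,e^{\Phi(x(\lambda))}\le\prod_{j=0}^n\lambda_j^{-1/2}.\tag{9}$$

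Let $\ell$ be an affine function with $\ell\le\Phi$ on the cube. Let $\lambda^*$ maximize $\ell(x(\lambda))+\sum_j\ln\lambda_j$ over probability vectors. The optimality conditions say that $\ell(z^j)+1/\lambda_j^*$ does not depend on $j$. Averaging with weights $\lambda^*$ and with weights $\lambda$ gives
$$\ell(x(\lambda))=\ell(x(\lambda^*))+n+1-\sum_{j=0}^n\lambda_j/\lambda_j^*.$$
Number the vertices so that $\lambda_0^*\ge1/(n+1)$. Drop the term $j=0$ from the sum, and integrate $\lambda_1,\dots,\lambda_n$ over $[0,\infty)$. Using (9) and then the arithmetic–geometric mean inequality, we get
$$\begin{aligned}\int_\Delta e^\ell\,dx&\le(n+1)e^{n+1}D\,e^{\Phi(x(\lambda^*))}\prod_{j=0}^n\lambda_j^*\\&\le(n+1)e^{n+1}\prod_{j=0}^n(\lambda_j^*)^{1/2}\le e^{n+1}(n+1)^{-(n-1)/2}.\end{aligned}\tag{10}$$

It remains to approximate $\Phi$ on $\Delta$ by few affine functions, for which we use Maurey's sampling argument [20]. Let $k=\lceil n^{7/10}\rceil$. Let $Y$ be the set of averages of $k$ vertices of $\Delta$, with repetitions allowed, so that $|Y|\le(n+1)^k$.

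The average of $k$ independent vertices drawn according to $\lambda$ has mean squared distance at most $n/(4k)$ from $x(\lambda)$. Hence each $x\in\Delta$ has some $y\in Y$ with $\|x-y\|^2\le n/(4k)$. The tangent function $\ell_y$ of $\Phi$ at $y$ satisfies $\ell_y\le\Phi$ and
$$\Phi(x)\le\ell_y(x)+\frac n{8k\delta^2}.$$
Summing (10) over $Y$ gives
$$\int_\Delta e^\Phi\,dx\le(n+1)^k\exp\Big(\frac{n^{7/10}}8\Big)\,e^{n+1}(n+1)^{-(n-1)/2}.$$
Dividing (8) by this bound proves the theorem. □

In particular, theorem 3 is optimal up to a factor $e^{O(n)}$ when $2n\le m=O(n)$. For larger $m$ we use products of polygons.

**THEOREM 5**

Let $Q$ be a convex polygon with $q=2^t\ge4$ vertices. For $n=2k$,
$$\operatorname{tri}(Q^k)\ge\frac{n!}{\sqrt{n+1}}\left(\frac{q-2}{t(n+1)}\right)^k.\tag{11}$$
Consequently, for all $n\ge2$ and $m\ge2n$, there is an $n$-polytope $P$ with at most $m$ inequalities and slack ratio at most $m^2$ such that
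$$\operatorname{tri}(P)\ge\left(\frac m{C\ln(2m/n)}\right)^{\lfloor n/2\rfloor}.$$

*Proof*

Number the vertices of $Q$ counterclockwise as $0,\dots,q-1$. For $1\le j\le q-2$, send the vertices before $j$ to $(0,0)$, vertex $j$ to $(1,0)$, and the vertices after $j$ to $(0,1)$. Extend this affinely along the edges, and then continuously to a map $\rho_j:Q\to\Delta_2$. The boundary of $Q$ winds once around that of $\Delta_2$, so $\rho_j$ has degree one. Each product
$$\rho=\rho_{j_1}\times\dots\times\rho_{j_k}:Q^k\to\Delta_2^k$$
therefore has degree one. It maps every facet into a facet.

Let $\mathcal T$ be a triangulation of $Q^k$. For each vertex $z$ of $\mathcal T$, fix a vertex $\bar z$ of the smallest face of $Q^k$ containing $z$. Let $f$ be affine on the simplices of $\mathcal T$, with $f(z)=\rho(\bar z)$. On each facet of $Q^k$, the maps $f$ and $\rho$ take values in a common facet of $\Delta_2^k$. Hence $f$ also has degree one. The signed volumes of the images of the simplices thus add up to $\operatorname{vol}(\Delta_2^k)=2^{-k}$.

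Order the vertices $z^0,\dots,z^n$ of each $S\in\mathcal T$ positively. Let $u_{ij}\in\{0,1\}^{n+1}$ mark the indices $a$ for which the $i$th component of $\bar z^a$ is vertex $j$ of $Q$. Put $u_{i,>j}=\sum_{j'>j}u_{ij'}$. These vectors depend on $S$. The volume identity reads
$$\sum_{S\in\mathcal T}\det\big(\mathbf 1,u_{1j_1},u_{1,>j_1},\dots,u_{kj_k},u_{k,>j_k}\big)=\frac{n!}{2^k}.$$
Sum this over $(j_1,\dots,j_k)\in\{1,\dots,q-2\}^k$. On the left we may also allow $j_i=q-1$, which gives a zero column, and $j_i=0$, which gives two columns with sum $\mathbf 1$. We obtain
$$\sum_{S\in\mathcal T}W(S)=n!\Big(\frac{q-2}2\Big)^k,\tag{12}$$
where
$$W(S)=\sum_{j_1<j_1',\ \dots,\ j_k<j_k'}\det\big(\mathbf 1,u_{1j_1},u_{1j_1'},\dots,u_{kj_k},u_{kj_k'}\big).$$

For each pair $j<j'$ there is exactly one dyadic interval $I\subseteq\{0,\dots,q-1\}$ with $j$ in its left half and $j'$ in its right half. Let $u_{iI}^-$ and $u_{iI}^+$ be the sums of the $u_{ij}$ over these halves. By multilinearity and Hadamard's inequality,
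$$|W(S)|=\Big|\sum_{I_1,\dots,I_k}\det\big(\mathbf 1,u_{1I_1}^-,u_{1I_1}^+,\dots,u_{kI_k}^-,u_{kI_k}^+\big)\Big|\le\sqrt{n+1}\,\prod_{i=1}^k\sum_I\|u_{iI}^-\|\,\|u_{iI}^+\|.$$
For fixed $i$ and a fixed interval length, the vectors $u_{iI}^\pm$ are the indicators of a partition of the $n+1$ indices. The intervals of that length therefore contribute at most $(n+1)/2$ to the inner sum. There are $t$ lengths, so
$$|W(S)|\le\sqrt{n+1}\,\big(t(n+1)/2\big)^k .$$
Together with (12), this proves (11).

For the last assertion, let $k=\lfloor n/2\rfloor$ and $Q=\operatorname{conv}\{(a,a^2)\mid a=0,\dots,q-1\}$. Take $P=Q^k$ if $n$ is even and $P=Q^k\times[0,1]$ if $n$ is odd. Choose $q$ to be the largest power of two for which $P$ has at most $m$ facets. Then $q\ge4$, $kq\ge m/4$ and $q\le3m/n$.

The slacks of the edges of $Q$ at vertex $a$ are $(a-j)(a-j-1)$, for $0\le j\le q-2$, and $a(q-1-a)$. These are integers between $0$ and $q^2$, so $\kappa\le m^2$. For odd $n$, a triangulation of $P$ induces one of the facet $Q^k\times\{0\}$ with no more simplices. The bound now follows from (11) and $(2k)!\ge(2k/e)^{2k}$. □

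Theorems 2 and 5 determine the worst-case size of an exact conical partition over a wide range. Suppose $m\ge2n$, the slack ratio is bounded by some $\kappa\ge m^2$, and $\ln\kappa=n^{o(1)}$. Then that size is
$$m^{\lfloor n/2\rfloor}\,n^{o(n)}.$$

## 6. Examples

*Example 1: Network and transportation constraints*

Suppose $A$ is totally unimodular and $b$ is integral, as in the twenty-dimensional problem of [1]. For a basis $B$, the entries of $a_i^TA_B^{-1}$ lie in $\{0,\pm1\}$. Vertex slacks are therefore integers of size at most $\|b\|_1$, and $\kappa\le\|b\|_1$. If $m=O(n)$ and $\|b\|_1$ is polynomial in $n$, theorem 2 gives an exact conical partition with $n^{n/2}(O(\ln n))^n$ cones.

*Example 2: Products of simplices*

Let $P=\Delta_{n_1}\times\dots\times\Delta_{n_k}$ and $n=\sum_in_i$. We claim that
$$C^{-n}\sqrt{\frac{n!}{n_1!\cdots n_k!}}\le\operatorname{cov}(P)\le\operatorname{tri}(P)\le C^n\sqrt{\frac{n!}{n_1!\cdots n_k!}} .$$
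The upper bound follows from (1) and (3).

For the lower bound, let $x_{ij}$ be the barycentric coordinates in factor $i$. The density $\prod_{i,j}x_{ij}^{-1/2}$ has total mass $J(P)$. A random point of a simplex has covariance at most that of a random vertex with the same mean. Also, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Arguing as for (9), we get $D^2\prod_j\lambda_j\le\prod_{i,j}x_{ij}$ on every inscribed $n$-simplex. Each such simplex therefore has mass at most $J(\Delta_n)$. Hence $\operatorname{cov}(P)\ge J(P)/J(\Delta_n)$, and (1) gives the claim.

*Example 3: Overlapping cones can save a superexponential factor*

Theorem 5 does not extend to covers. Let $k\ge16$ be a power of two, let $n=2k$, and let $Q$ be the regular $k$-gon with center $0$ and circumradius one. By (11),
$$\operatorname{tri}(Q^k)\ge\big(n^2/(C\ln n)\big)^{n/2}.$$
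We show that $\operatorname{cov}(Q^k)\le(Cn)^{3n/4}$.

Each edge $E$ of $Q$ spans, with the opposite edge, a rectangle $E+[0,1]w_E\subseteq Q$. Call $E+[0,1/k]w_E$ its strip. Projection onto the nearest edge shows that the $k$ strips cover $Q\setminus(1-2/k)Q$. Choose a power of two $r$ with $2\sqrt k\le r<4\sqrt k$. Since $\cos(\pi/r)\ge1-2/k$, a regular $r$-gon on vertices of $Q$ contains $(1-2/k)Q$. Thus $Q$ is the union of $k$ strips and at most $4\sqrt k$ triangles.

Consider a product of $j$ strips and $k-j$ triangles. The coefficients of the vectors $w_E$ range over $[0,1/k]^j$, and
$$[0,1/k]^j\subseteq\Delta_j\subseteq[0,1]^j.$$
The product therefore lies in an affine copy of $[0,1]^j\times\Delta_j\times\Delta_2^{k-j}$ which is still contained in $Q^k$. By (1), (3) and $k^j/j!\le e^k$, this copy has a triangulation of size at most $C^kk^{k-j/2}$. Summing over all products gives
$$\operatorname{cov}(Q^k)\le\sum_{j=0}^k\binom kj\,k^j(4\sqrt k)^{k-j}\,C^kk^{k-j/2}\le (5C)^kk^{3k/2}.$$
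On this polytope, some exact conical coverage is smaller than every exact conical partition by a factor of at least $n^{n/4-o(n)}$.

Three questions remain open here: whether the dependence on $\kappa$ in theorem 2 is necessary, how large $\operatorname{cov}(F_A)$ can be when $m$ is much larger than $n$, and where the exponential rate for the cube lies between $\pi/e$ and $\pi/\sqrt e$.
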